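\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h^-_{\max}}
\newcommand{\G}{\mathcal G_{n|d|h}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\title{The Power of Small Coalitions on Regular Graphs:\\ Arbitrary Quotas and Multi-Tier Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each vertex of a $d$-regular graph of order $n$ with loops is happy or sad with a proposal. A vertex votes in favor if at least $b$ of its neighbors are happy, and the proposal is accepted if it receives at least $k$ votes. Chebotarev and Peleg determined the numbers of happy vertices for which acceptance is possible, or certain, when $n$ is odd and both quotas are simple majorities. We solve this problem for all $n,d,b,k$, by an exact criterion involving one auxiliary integer. From it we derive closed formulas for the smallest winning coalition when $d$ is odd, $b$ is a simple majority and $k$ is arbitrary, and when both quotas are simple majorities and $n,d$ have any feasible parities. We then allow the local vote to be repeated on the same graph. For odd $d\ge3$ and $\tau$ tiers of simple majority, the smallest winning coalition has size $\Theta(\max\{d,n/\tau,n/d\})$, and we find the leading constant unless $n/d$ is comparable to $\max\{d,n/\tau\}$. For fixed $\tau$, large $n$ and the most favorable degree, the two-tier threshold of one quarter becomes $1/(2\tau)$.
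\end{abstract}

\section{Introduction}

\noindent\textbf{Background and motivation:}
A majority of majorities can adopt a proposal that most voters dislike. With disjoint voting bodies of equal size, slightly more than a quarter of the voters may suffice. Chebotarev and Peleg~\cite{CP} studied overlapping bodies, given by the neighborhoods in a $d$-regular graph of order $n$ with a loop at every vertex. Some vertices are happy with the proposal and the others are sad. Each vertex votes as most of its neighbors wish, and the majority of these votes decides. Their main theorem concerns odd $n$, which forces $d$ to be odd. It states that the least number of happy vertices that can carry the proposal on some such graph is
\begin{equation}\label{e:CP}
\max\left\{\frac{d+1}2,\ \ceil{\frac{(n+1)(d+1)}{4d}}\right\}+\mathbf 1_{\{(5,3),(9,5)\}}(n,d),
\end{equation}
and that acceptance is certain exactly when fewer vertices than this are sad.

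Many procedures fall outside this theorem. The number of voters may be even, either stage may require a qualified majority, and there may be more than two stages. We consider all three possibilities.

\medskip\noindent\textbf{Contributions:}
The main result, Theorem~\ref{t:main}, extends the classification of~\cite{CP} to every order, degree, local quota $b$ and global quota $k$. It is an exact criterion, consisting of two inequalities and a parity condition on one auxiliary integer.

We eliminate this integer in three settings. Corollary~\ref{c:low} covers all $b<d$ when $d\le k\le n-d$. Theorem~\ref{t:odd} covers local majority for odd $d$ and all $n,k$. It shows that the two exceptions in~\eqref{e:CP} belong to an infinite family. Corollary~\ref{c:all} covers simple majorities for all $n$ and $d$, and contains~\eqref{e:CP}.

Theorem~\ref{t:tiers} treats $\tau$ tiers of simple majority on one graph of odd degree $d\ge3$. Its bounds are not exact, but they determine the smallest winning coalition up to an absolute constant factor. In particular, for large $n$ and the best degree, this coalition has $n/(2\tau)+O(\tau)$ members. In a hierarchy of large disjoint bodies the corresponding share is about $2^{-\tau}$.

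Section~\ref{s:pre} states the problem and collects the tools. Section~\ref{s:char} treats two tiers, and Section~\ref{s:tiers} treats more. Section~\ref{s:dom} restates the two-tier results in terms of domination, and Section~\ref{s:disc} discusses related work.

\section{Preliminaries}\label{s:pre}

\subsection{The problem}

We follow the conventions of~\cite{CP}. A \emph{graph with loops} has one loop at each vertex and no multiple edges. The neighborhood $N_v$ contains $v$, and the degree of $v$ is $|N_v|$. A $d$-regular graph with loops of order $n$ exists if and only if $1\le d\le n$ and $n(d-1)$ is even, which we assume throughout. A \emph{simple} graph has no loops.

A \emph{configuration} is such a graph with a partition $V=H\cup S$ into \emph{happy} and \emph{sad} vertices. We write $h=|H|$ and $s=|S|=n-h$, and denote by $\G$ the class of configurations with these parameters.

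Fix quotas $1\le b\le d$ and $1\le k\le n$. A vertex $v$ is a \emph{proponent} if $|N_v\cap H|\ge b$. A configuration is \emph{approving} if it has at least $k$ proponents, and \emph{disapproving} otherwise. A class is \emph{uniformly approving}, \emph{uniformly disapproving} or \emph{mixed} according to the kinds of configurations it contains. Simple majorities correspond to $b=\floor{d/2}+1$ and $k=q$, where
\[q=\floor{n/2}+1 .\]

\begin{problem}\label{pm}
Find the least number $h=\hmin(n,d,b,k)$ for which $\G$ contains an approving configuration, and the greatest number $h=\hmax(n,d,b,k)$ for which it contains a disapproving one.
\end{problem}

Making a sad vertex happy destroys no proponent, so these two numbers classify all classes. A configuration is disapproving if and only if at least $n-k+1$ vertices have at least $d-b+1$ sad neighbors. Hence
\begin{equation}\label{e:sym}
\hmax(n,d,b,k)=n-\hmin(n,d,d-b+1,n-k+1).
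\end{equation}

\subsection{Basic support inequalities}

For $X,X'\subseteq V$ put $e(X,X')=\sum_{v\in X}|N_v\cap X'|=e(X',X)$. We also use the notation
\[
W=hd-kb,\qquad r=\max\{0,d-s\},\qquad r'=\max\{1,d-s\},\qquad [x]^+=\max\{0,x\}.
\]
Every vertex has at least $r$ happy neighbors, and every happy vertex has at least $r'$. Since $e(V,H)=hd$, an approving configuration satisfies
\begin{equation}\label{e:supp}
h\ge b\qquad\text{and}\qquad W\ge(n-k)r .
\end{equation}
The second inequality is the conjunction of $hd\ge kb$ and $s(d+k-n)\le k(d-b)$. This gives the following bound.

\begin{proposition}\label{p:h0}
Conditions~\eqref{e:supp} are equivalent to $h\ge h_0$, where
\[
h_0=\max\left\{b,\ \ceil{\frac{kb}d},\ n-\floor{\frac{k(d-b)}{d+k-n}}\right\}
\]
and the last term is omitted if $d+k\le n$. In particular, $\hmin\ge h_0$.
\end{proposition}

The first two terms correspond to the local and global support inequalities of~\cite{CP}.

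\subsection{Degree sequences}

The two lemmas below are special cases of the Erd\H os--Gallai and Gale--Ryser theorems. We prove them by the familiar method of balanced realizations (cf.~\cite{CDEM}).

Call a sequence of nonnegative integers \emph{balanced} if any two entries differ by at most one. It is determined up to order by its length and sum. If its sum is $\sigma_1+\sigma_2$ with integers $\sigma_1,\sigma_2\ge0$, then it splits into two balanced sequences with sums $\sigma_1$ and $\sigma_2$: deal out the units cyclically.

\begin{lemma}\label{l:bal}
A balanced sequence of $N$ integers not exceeding $N-1$ with even sum is the degree sequence of a simple graph. For $0\le\sigma\le NN'$, there is a bipartite graph with $\sigma$ edges, parts of sizes $N$ and $N'$, and balanced degrees in each part.
\end{lemma}

\begin{proof}
Among the graphs of the required kind with the required number of edges, minimize the sum of squared degrees. Suppose that $\deg u\ge\deg v+2$, with $u,v$ in the same part in the bipartite case. Then $u$ has a neighbor $w\ne v$ not adjacent to $v$. Replacing $uw$ by $vw$ decreases the sum, a contradiction.
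\end{proof}

A \emph{two-block sequence} is balanced on each of two complementary index sets, the \emph{upper} and the \emph{lower} block, and no lower entry exceeds an upper entry. A block may be empty. We write $p(I)$ for the sum of a sequence $p$ over $I$.

\begin{lemma}\label{l:two}
{\rm(i)} Let $p$ be a two-block sequence of length $N$ with upper block $X$, lower block $X'$, even sum and entries at most $N-1$. If $p(X)\le|X|(|X|-1)+p(X')$, then $p$ is the degree sequence of a simple graph.

{\rm(ii)} Let $p$ and $g$ be two-block sequences on nonempty sets $H$ and $S$, with upper blocks $X$ and $T$ and common sum $\xi$. Suppose that $p\le|S|$, $g\le|H|$ and $p(X)+g(T)-\xi\le|X||T|$. Then some bipartite graph with parts $H,S$ has degrees $p,g$.
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{l:bal} we may assume that $x=|X|$ and $x'=|X'|$ are positive. Put $\sigma=p(X)$ and $\sigma'=p(X')$. We seek an integer $m\equiv\sigma\pmod2$ with
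\[
\max\{0,\ \sigma-x(x-1),\ \sigma'-x'(x'-1)\}\le m\le\min\{xx',\sigma,\sigma'\}.
\]
Since $\sigma/x\ge\sigma'/x'$ and $\sigma'/x'\le x+x'-1$, we have $\sigma'-\sigma\le(x'-x)\sigma'/x'\le x'(x'-1)$. The other comparisons of a lower with an upper bound are immediate from the hypotheses. All the bounds except possibly $0$ and $xx'$ have the parity of $\sigma$, and $[0,xx']$ contains both parities. So $m$ exists. Split off a balanced sequence of sum $m$ from each block. By Lemma~\ref{l:bal}, these two sequences are realized between the blocks, and the remainders inside the blocks.

(ii) It suffices to choose the number of edges between each block of $H$ and each block of $S$, with the right totals and not exceeding the product of the block sizes. One then splits the sequences and applies Lemma~\ref{l:bal}. By the max-flow min-cut theorem, this choice is possible if $p(I)+g(J)-\xi\le|I||J|$ for all unions of blocks $I\subseteq H$ and $J\subseteq S$. If $I\ne X$, then $p(I)\le\alpha\xi$ with $\alpha=|I|/|H|$, so
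\[p(I)+g(J)-\xi\le g(J)-(1-\alpha)\xi\le\alpha g(J)\le|I||J|.\]
The case $J\ne T$ is symmetric, and the case $(I,J)=(X,T)$ is assumed.
\end{proof}

\section{Characterization of configuration classes}\label{s:char}

\subsection{Arbitrary quotas}

If $h<b$, there are no proponents. If $h\ge n-d+b$, all vertices are proponents. So let $b\le h<n-d+b$. Then $s\ge1$, $r<b$ and $r'\le b$.

A set $P$ of $k$ proponents divides $V$ into
\[A=H\cap P,\qquad Y=H\setminus P,\qquad Z=S\cap P,\qquad C=S\setminus P .\]
The sizes of these sets are determined by $a=|A|$:
\[y=h-a,\qquad z=k-a,\qquad c=s-z .\]
Call an integer $a$ \emph{admissible} if $a,y,z,c\ge0$, and $z=0$ in case $b=d$. Consider the following conditions.
\begin{itemize}
\item[(C1)] $W\ge y(d-z)$.
\item[(C2)] $W\ge\max\{yr',\ y+a(b-a)\}+\max\{cr,\ c(d-c)-z(d-1-b)\}$.
\item[(C3)] If $W=yr'+cr$, then $a(b-1)+y(r'-1)$ is even.
\end{itemize}

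\begin{proposition}\label{p:crit}
Let $b\le h<n-d+b$. Some configuration in $\G$ has a set of $k$ proponents of which exactly $a$ are happy if and only if $a$ is admissible and satisfies {\rm(C1)--(C3)}.
\end{proposition}

\begin{proof}
Both directions concern the size $\xi=e(H,S)$ of the cut. Put
\begin{align*}
L_1&=h(d-h),& U_1&=s(d-1),\\
L_2&=zb+cr,& U_2&=hd-ab-yr',\\
L_3&=zb+c(d-c)-z(d-1-b),& U_3&=hd-ab-y-a(b-a).
\end{align*}
Condition (C2) says that $\max\{L_2,L_3\}\le\min\{U_2,U_3\}$. Since $U_2=h(d-1)-a(b-1)-y(r'-1)$, condition (C3) says that $L_2=U_2$ implies $U_2\equiv h(d-1)\pmod2$.

\emph{Necessity.} A vertex of $Z$ has a loop and at least $b$ happy neighbors, so it has at most $d-1-b$ neighbors in $C$. In particular, $a$ is admissible. We have $e(Z,H)\ge zb$ and $e(C,H)\ge cr$, and also
\[e(C,H)=cd-e(C,C)-e(C,Z)\ge c(d-c)-z(d-1-b).\]
Thus $\xi\ge L_2,L_3$. Next, $\xi=hd-e(A,H)-e(Y,H)$, where $e(A,H)\ge ab$ and $e(Y,H)\ge yr'$. Each vertex of $A$ has at least $b-a$ neighbors in $Y$, so counting the loops of $Y$ gives $e(Y,H)\ge y+a(b-a)$. Thus $\xi\le U_2,U_3$, which proves (C2). The handshaking lemma inside $H$ gives $\xi\equiv h(d-1)\pmod2$, which proves (C3). Finally,
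\[kb\le e(A,H)+e(Z,A)+e(Z,Y)\le ad+yz,\]
which is (C1).

\emph{Sufficiency. Step 1: the size of the cut.} We claim that $L_i\le U_j$ for all $i,j$. For $i,j\ge2$ this is (C2). Admissibility gives $zb\le z(d-1)$ and $z(d-1-b)\ge0$, and hence $L_2,L_3\le U_1$. If $L_1>0$, then $h\le d-1$ and $d-h\le s$, so $L_1\le U_1$. The inequalities $L_1\le U_2$ and $L_1\le U_3$ follow from
\[ab+yr'\le h^2,\qquad ab+a(b-a)+y\le ah+ay+y^2=h^2 .\]
Since $n(d-1)$ is even, each of $L_1,L_3,U_1,U_3$ has the parity of $h(d-1)$. If the interval $[\max L_i,\min U_j]$ contained no integer of this parity, it would be the single point $L_2=U_2$, contrary to (C3). Fix such an integer $\xi$ in the interval.

\emph{Step 2: the degrees across the cut.} Take disjoint sets $A,Y,Z,C$ of the prescribed sizes, and let $H=A\cup Y$ and $S=Z\cup C$. We define sequences $p$ on $H$ and $g$ on $S$, each with sum $\xi$.

If $\xi\le h(d-b)$, let $p$ be balanced. Otherwise let $p=d-b$ on $A$, and let $p$ be balanced on $Y$. From $L_1\le\xi\le U_2$ we get
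\[\max\{0,d-h\}\le p\le d-r'=\min\{d-1,s\},\qquad p\le d-b\ \text{ on }A .\]
In particular, $\xi\le hs$. If $\xi\ge sb$, let $g$ be balanced. Otherwise let $g=b$ on $Z$, and let $g$ be balanced on $C$. From $L_2\le\xi\le\min\{U_1,hs\}$ and admissibility we get
\[\max\{0,d-s\}\le g\le\min\{d-1,h\},\qquad g\ge b\ \text{ on }Z .\]

\emph{Step 3: the graph.} We need simple graphs on $H$ and $S$ with degrees $d-1-p$ and $d-1-g$, and a bipartite graph with degrees $p,g$. By Step~2 all these degrees lie in the allowed ranges, and by the choice of $\xi$ the first two sequences have even sums.

If $p$ is balanced, Lemma~\ref{l:bal} gives the graph on $H$. Otherwise $d-1-p$ has upper block $A$, and the inequality in Lemma~\ref{l:two}(i) is exactly $\xi\le U_3$. Likewise, either $g$ is balanced, or $d-1-g$ has upper block $C$ and the required inequality is exactly $\xi\ge L_3$.

For the bipartite graph we use Lemma~\ref{l:two}(ii). If $p$ or $g$ is balanced, take its upper block to be empty, so that the required inequality is trivial. Otherwise the upper blocks are $Y$ and $Z$, and the inequality reads $zb-a(d-b)\le yz$. This is (C1).

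The union of the three graphs, with all loops added, is $d$-regular, and every vertex of $A\cup Z$ is a proponent.
\end{proof}

Together with~\eqref{e:sym}, this solves Problem~\ref{pm}.

\begin{theorem}\label{t:main}
Let $1\le b\le d\le n$ and $1\le k\le n$, with $n(d-1)$ even. Then $\hmin(n,d,b,k)$ is the least $h\ge b$ such that either $h\ge n-d+b$, or some admissible $a$ satisfies {\rm(C1)--(C3)}. The class $\G$ is

\smallskip
\begin{tabular}{ll}
uniformly disapproving & iff\quad $h<\hmin(n,d,b,k)$;\\
uniformly approving & iff\quad $h>n-\hmin(n,d,d-b+1,n-k+1)$;\\
mixed & otherwise.
\end{tabular}
\end{theorem}

\begin{corollary}\label{c:low}
If $b<d\le k\le n-d$, then $\hmin=\ceil{kb/d}$, unless $b$ is even and $kb/d$ is an odd integer. In that case $\hmin=kb/d+1$.
\end{corollary}

\begin{proof}
Let $kb/d\le h\le k$. Then $h\ge b$ and $s\ge d$, so $r=0$ and $r'=1$. The value $a=h$ gives $y=0$ and $c\ge d$, and satisfies (C1) and (C2). It violates (C3) only if $W=0$ and $h(b-1)$ is odd. If $W=0$, then (C2) forces $a=h$; moreover $h=kb/d<k$, so the argument applies to $h+1$.
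\end{proof}

\subsection{Local majority with few sad vertices}

In this subsection and the next, $d=2b-1\ge3$, $h\ge b$ and $s\ge b$. Let $K$ be the largest $k\le n$ satisfying~\eqref{e:supp}, and put $u=n-K$. No configuration in $\G$ has more than $K$ proponents. We determine when this bound is attained.

\begin{proposition}\label{p:few}
Let $s<d$. The maximum number of proponents in $\G$ is $K$, unless $h=b$, $b$ is odd, $n$ is even and $2r<b$. In that case $K=n-b$ and the maximum is $K-1$.
\end{proposition}

\begin{proof}
Here $1\le r=r'\le b-1$. Put $j=h-b$. Substituting $s=2b-1-r$ gives, for any $k$,
\begin{equation}\label{e:Sigma}
\Sigma:=W-(n-k)r=(n-k-b)(b-r)+j(b-1).
\end{equation}
Since $n-k=y+c$ and $d=r+z+c$, conditions (C1) and (C2) become
\[
\Sigma\ge c(y-r),\qquad \Sigma\ge[a(b-a)-y(r-1)]^++z[c-b+2]^+ .
\]
Condition (C3) requires $a(b-1)+y(r-1)$ to be even if $\Sigma=0$. Take $k=K$.

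\textbf{Case 1:} $j\ge1$. By~\eqref{e:Sigma}, $u\le[b-j]^+$. Conditions (C1) and (C2) hold whenever $y\in\{0,1\}$ and $0\le c=u-y\le b-2$. If $u=b-1$, then $j=1$ and $\Sigma=r-1$. We take $y=1$ and $a=b$, and (C3) holds. If $u\le b-2$, we take $y=0$, unless $\Sigma=0$ and $h(b-1)$ is odd. In that event $b$ is even and $hd=Kb+ur$ is odd, so $u$ and $r$ are odd. Then $y=1$ satisfies (C3).

\textbf{Case 2:} $j=0$. Now $u=b$, $\Sigma=0$ and $c=a$. The value $a=0$ works unless $b$ is odd and $r$ is even. As $n=3b-1-r$, this means that $b$ is odd and $n$ is even, which we now assume. Then (C3) says that $a$ is odd, and (C1) gives $a\ge b-r$. If $a<b$, then (C2) gives $a\le r-1$. If $a=b$, then (C2) gives $z=0$, so $s=b$ and $r=b-1$. Either way $2r>b$ is necessary. Conversely, if $2r>b$, then $a=r-1$ works.

In the exceptional case, take $k=K-1$ and $a=0$. Then $\Sigma=b-r>0$, $y=b$ and $c=1\le b-2$, so all three conditions hold.
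\end{proof}

\subsection{Local majority with many sad vertices}

Put $\varphi(x)=x(d-x)$. On the integers, $\varphi(x)=b(b-1)$ for $x\in\{b-1,b\}$, and $\varphi(x)\le b(b-1)-2$ otherwise.

\begin{proposition}\label{p:many}
Let $s\ge d$. The maximum number of proponents in $\G$ is $K=\min\{n,\floor{hd/b}\}$, except in the following cases, where it is $K-1$:
\begin{itemize}
\item[\rm(a)] $h=b$ and $\varphi(n-d)>(b-1)(b-2)$;
\item[\rm(b)] $h=b+1$, and either $n=3b$, or $n=3b+1$ and $b\ge4$;
\item[\rm(c)] $b=3$ and $(h,n)\in\{(5,11),(6,12),(6,13)\}$;
\item[\rm(d)] $b=2$, $h\ge4$, and either $u=2$, or $u=1$ and $h$ is even.
\end{itemize}
\end{proposition}

\begin{proof}
Here $r=0$ and $r'=1$. Condition (C3) always holds. Indeed, if $a(b-1)$ is odd, then $b$ is even and $W\equiv h=a+y\not\equiv y\pmod2$. Condition (C2) reads
\[W\ge y+[a(b-a)]^++[\varphi(c)-z(b-2)]^+ .\]
Take $k=K$. If $u=0$, then $y=c=0$ works. So let $u\ge1$ and put $i=\ceil{h/b}$. Then $K=2h-i$, $W=bi-h$ and $z=h-i+y$, and $s\ge d$ means $u\ge d-h+i$. With $T=h(b-3)+2i$, substitution shows that
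\begin{align*}
y=0\text{ works}&\iff\varphi(u)\le T,\\
y=1\text{ works}&\iff W\ge1\text{ and }\varphi(u-1)\le T+b-3\qquad(\text{for }h>b).
\end{align*}
In the second line, (C1) holds because it reduces to $(b-1)(i-2)\ge0$.

\textbf{Case 1:} $h=b$. Then $K=d$ and $W=0$, which forces $y=0$. As $T=(b-1)(b-2)$, we obtain (a).

\textbf{Case 2:} $h=b+1$. Then $K=2b$, $W=b-1$, $T=(b-1)^2$ and $u\ge b$. Since $T+b-3=b(b-1)-2$, the value $y=1$ works exactly when $u\notin\{b,b+1\}$. For $u\in\{b,b+1\}$, the value $y=0$ works exactly when $u=b+1$ and $b\le3$. Every $y\ge2$ fails, since $y+[a(b-a)]^+=y+a(y-1)\ge b+1>W$. This gives (b).

\textbf{Case 3:} $h\ge b+2$ and $b\ge4$. If $b\ge5$ and $h\ge b+3$, or if $b=4$ and $h\ge8$, then $T\ge b(b-1)$ and $y=0$ works. If $b\ge5$ and $h=b+2$, or if $(b,h)=(4,7)$, then $W\ge1$ and $T+b-3\ge b(b-1)$, so $y=1$ works. If $(b,h)=(4,6)$, then $W=2$ and $u\ge3$, and $y=2$ works, with $a=4$ and $z=6$.

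\textbf{Case 4:} $h\ge5$ and $b=3$. Now $T=2i$, so $y=0$ works unless $h\in\{5,6\}$ and $u\in\{2,3\}$. For $h=6$ we have $W=0$, so no other $y$ is possible. For $h=5$ we have $W=1$, and $y=1$ works for $u=2$ but not for $u=3$. This gives (c).

\textbf{Case 5:} $h\ge4$ and $b=2$. Now $T=W$, which is $0$ for even $h$ and $1$ for odd $h$. So $y=0$ fails exactly when $u\in\{1,2\}$. Of these cases, $y=1$ rescues only $u=1$ with odd $h$, and $y\ge2$ is impossible. This gives (d).

It remains to attain $k=K-1$ in the exceptional cases. For this $k$, the value $y=0$ works if $\varphi(u+1)\le T+2$. This holds whenever $b\le3$; for $b=h=3$ we use $u\ge3$. Let $b\ge4$. In case (a) take $a=0$, so that $W=y=b$ and $z=2b-2$. Then (C1) is an equality, and (C2) holds since $z(b-2)\ge b(b-1)$. In case (b) take $y=1$, so that $W=2b-1$ and $z=b-1$. Then (C1) holds, and so does (C2), since $W-1+z(b-2)=b(b-1)$.
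\end{proof}

\subsection{The complete classification for local majority}

\begin{theorem}\label{t:odd}
Let $d=2b-1\ge3$, $n\ge d$ and $1\le k\le n$, and let $h_0$ be as in Proposition~\ref{p:h0}. Then $\hmin(n,d,b,k)=h_0$, except in the following cases, where $\hmin(n,d,b,k)=h_0+1$:
\begin{itemize}
\item[\rm(E1)] $k=d$, $n\ge d+b$ and $(n-d)(2d-n)>(b-1)(b-2)$;
\item[\rm(E2)] $k=d+1$, and either $n=3b$, or $n=3b+1$ and $b\ge4$;
\item[\rm(E3)] $k=n-b$, $b$ is odd, $n$ is even and $(5b-2)/2<n<3b-1$;
\item[\rm(E4)] $d=5$ and $(n,k)\in\{(11,8),(12,10),(13,10)\}$;
\item[\rm(E5)] $d=3$, $k\ge6$ and $(k\bmod3,\ n-k)\in\{(0,1),(0,2),(1,2)\}$.
\end{itemize}
Moreover, $\hmax(n,d,b,k)=n-\hmin(n,d,b,n-k+1)$.
\end{theorem}

\begin{proof}
Let $h\ge h_0$. If $s<b$, all vertices are proponents. Otherwise $k\le K$, so $\G$ contains an approving configuration unless $k=K$ and $h$ is exceptional in Proposition~\ref{p:few} or~\ref{p:many}. Written in terms of $k$, these exceptions are (E1)--(E5). In each of them $h=b$ or $W<d$, so $h=h_0$. Hence $h_0+1$ is never exceptional. The last statement is~\eqref{e:sym}.
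\end{proof}

We can now remove the parity assumption from~\eqref{e:CP}.

\begin{corollary}\label{c:all}
Let $1\le d\le n$ with $n(d-1)$ even, and let $b=\floor{d/2}+1$. Then
\[\hmin(n,d,b,q)=\max\{b,\ceil{qb/d}\}+\eta .\]
Here $\eta=2$ for $(n,d)=(10,6)$, and $\eta=1$ in the following cases:
\begin{itemize}
\item $n\ge4$ is even and $d\in\{n-2,n-1\}$;
\item $d\equiv2\pmod8$ and $n+2$ is an odd multiple of $d$;
\item $(n,d)$ is one of $(5,3)$, $(9,5)$, $(6,3)$, $(8,4)$, $(8,5)$, $(12,6)$, $(12,7)$, $(12,9)$, $(14,8)$, $(16,9)$, $(18,10)$.
\end{itemize}
In all other cases $\eta=0$.
\end{corollary}

\begin{proof}
Proposition~\ref{p:h0} gives $\eta\ge0$. The cases $d=1$ and $d=n$ are clear. For $d=2$ the graph is a perfect matching with loops, and $\hmin=2\ceil{q/2}$, as claimed. So let $3\le d<n$.

\emph{Odd $d$.} If $n=d+1$, then $h=b$ gives $\Sigma=-1$ in~\eqref{e:Sigma}, while $h=b+1$ makes all vertices proponents. If $n\ge d+2$, then $n-q\ge b$, and~\eqref{e:Sigma} shows that $h_0=\max\{b,\ceil{qb/d}\}$. For $k=q$, family (E1) gives $(5,3)$, $(9,5)$, $(8,5)$, $(12,7)$ and $(16,9)$. Family (E2) gives $(6,3)$, family (E3) gives $(12,9)$, and the other two give nothing.

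\emph{Even $d=2b-2\ge4$.} Now $n$ is even, and there are five ranges.

1. Let $n\ge2d+2$. Corollary~\ref{c:low} applies. For even $b$, the numbers $b/2$ and $b-1$ are coprime. So its exception occurs exactly when $b/2$ is odd and $q$ is an odd multiple of $b-1$. This is the second item above, which cannot hold for smaller $n$.

2. Let $n=2d$ and $h=\ceil{qb/d}=b+1$. Then $W=b-2$ and $s\ge d$. If $y\ge1$, then (C2) gives $y\le b-2$, and (C1) fails because $y(d-z)=y(b-y)\ge b-1$. The value $y=0$ works if and only if $2b-3\le(b-2)^2$, that is, $b\ge5$. This leaves $(8,4)$ and $(12,6)$.

3. Let $n=2d-2\ge d+4$ and $h=b$. Then $W=0$ forces $y=0$, and $s\ge d$. This value works if and only if $4(b-2)\le(b-2)(b-3)$, that is, $b\ge7$. This leaves $(10,6)$, $(14,8)$ and $(18,10)$.

4. Let $d+4\le n\le2d-4$, $h=b$ and $a=0$. Then $0\le c\le b-5$, and (C1) is an equality. If $s\ge d$, then $d-c\le z$, so (C2) reduces to $W\ge b$, which is true, and (C3) is trivial. If $s<d$, then (C2) reduces to $W=b(r+c)\ge br+cr$. Equality requires $c=0$, and then $r=b-4$ and (C3) holds.

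5. Let $n=d+2$. The value $h=b$ violates~\eqref{e:supp}. For $h=a=b+1$ we have $z=0$, $c=r=b-1$ and $W=(b+1)(b-2)\ge(b-1)^2$. Equality holds only for $b=3$, and then (C3) holds.

For the five remaining pairs, $a=h$ satisfies (C1)--(C3) when $(n,d,h)$ is $(8,4,5)$, $(12,6,6)$, $(10,6,6)$, $(14,8,6)$ or $(18,10,7)$. Finally, for $(n,d,h)=(10,6,5)$ we have $W=6$, whereas the right side of (C2) equals $7,8,10,8,7$ for the admissible values $a=1,\dots,5$.
\end{proof}

\section{Multi-tier majority}\label{s:tiers}

Let $d=2b-1\ge3$ and $m=b-1$. Put $H_0=H$ and
\[H_{t+1}=\{v:|N_v\cap H_t|\ge b\}.\]
For $\tau\ge2$, the \emph{$\tau$-tier majority} accepts the proposal if $|H_{\tau-1}|\ge q$. Thus $\tau-1$ local votes on the same graph are followed by one global vote. Let $\hmin^\tau(n,d)$ be the least $h$ for which it accepts on some configuration in $\G$. We use the abbreviations
\[\mu=\max\{b,\ q/\tau\},\qquad\nu=q/b\ge1 .\]

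\subsection{The support inequality}

One local vote can almost double a coalition. The next proposition shows that this doubling cannot be iterated. Its proof uses the classical energy function of symmetric threshold networks~\cite{GO,PS,GFP}.

\begin{proposition}\label{p:growth}
For all $t\ge0$ we have $|H_{t+1}|\le h+(1-1/b)|H_t|$. Consequently,
\[|H_{\tau-1}|\le hb\bigl(1-(1-1/b)^\tau\bigr)\le h\min\{\tau,b\}.\]
\end{proposition}

\begin{proof}
Put $H_{-1}=\varnothing$ and $\Psi_t=e(H_{t+1},H_t)-b|H_{t+1}|-b|H_t|$. For $t\ge0$, the set $H_{t+1}$ maximizes $e(X,H_t)-b|X|$ over all $X\subseteq V$. Comparing it with $X=H_{t-1}$ and using the symmetry of $e$, we get $\Psi_t\ge\Psi_{t-1}$. Hence $\Psi_t\ge\Psi_{-1}=-bh$. Since $e(H_{t+1},H_t)\le d|H_t|$, this gives $b|H_{t+1}|\le bh+(b-1)|H_t|$. Iterating yields $|H_{\tau-1}|\le h\sum_{t<\tau}(1-1/b)^t$.
\end{proof}

\subsection{Approving configurations}

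Our constructions specify only part of the graph. The following lemma, a variant of a known embedding result~\cite{AEH}, completes it. Additional edges can only enlarge the sets $H_t$.

\begin{lemma}\label{l:embed}
A simple graph $F$ with maximum degree at most $2m$ and at most $n-d$ vertices is a subgraph of a $d$-regular graph with loops of order $n$.
\end{lemma}

\begin{proof}
Add edges to $F$ as long as the maximum degree stays at most $2m$. The vertices of degree below $2m$ then form a clique, so there are at most $2m$ of them. Add new vertices to reach order $n$; there are at least $2m+1$ of these. Fill the deficit of each old vertex in turn by edges to new vertices, using the latter in cyclic order. The deficits of the new vertices are now balanced, lie in $[0,2m]$ and have even sum. Apply Lemma~\ref{l:bal} and add the loops.
\end{proof}

\begin{proposition}\label{p:layers}
$\hmin^\tau(n,d)\le\ceil\mu+\ceil{2\nu}$.
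\end{proposition}

\begin{proof}
\textbf{Case 1:} $n-q<d$. Then $b\le q\le2b$. Put $h=\min\{q,b+2\}\le\ceil\mu+\ceil{2\nu}$. It suffices to find a configuration with $H_0\subseteq H_1$ and $|H_1|\ge q$, since then $H_1\subseteq H_2\subseteq\cdots$. If $s<b$, any configuration will do.

Otherwise we apply Proposition~\ref{p:crit} with $k=q$ and $a=h$. Either $z=0$ and $h=q>c=s\ge b$, or $h=b+2$, $1\le z\le b-2$ and $c\ge q-2>b$. In both cases $c\ge b$ and $h\ge b+1$. Hence $W>cr$: for $r>0$ by~\eqref{e:Sigma}, and for $r=0$ because $W\ge(b+1)d-2b^2>0$. Also
\[W+z(b-2)=h(b-1)-2z\ge b(b-1)\ge c(d-c).\]
So (C1)--(C3) hold.

\textbf{Case 2:} $n-q\ge d$. Then $q\ge2b$. Put $\ell=\ceil\mu$ and $h=\min\{q,\ell+\ceil{2\nu}\}\ge b+2$. We build a simple graph $F$ on $q$ vertices. On the happy set $H$ place a graph with all degrees $m$, except that the last vertex has degree $m+1$ if $mh$ is odd. Then $H\subseteq H_t$ for all $t$. If $h=q$, this completes $F$.

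Otherwise $q-h\le(\tau-1)\ell$. Divide the other $q-h$ vertices into at most $\tau-1$ layers, all of size $\ell$ except that the last may be smaller. Label the vertices of each layer by distinct residues modulo $\ell$. For $i\ge2$, join vertex $x$ of layer $i$ to vertices $x+1,\dots,x+b-2$ of layer $i-1$.

Now go through the sad vertices, using the vertices of $H$ in cyclic order. Give each vertex of the first layer $b$ happy neighbors, and each later vertex two. Since $bh\ge b\ell+2q$, the number of these edges is at most
\[(b-2)\ell+2(q-h)<(b+1)h-2h=mh .\]
So each happy vertex receives at most $m$ of them, and the last at most $m-1$. A sad vertex has degree at most $b+(b-2)=2m$. Thus Lemma~\ref{l:embed} applies. By induction, $H_t$ contains $H$ and the first $t$ layers, so $|H_{\tau-1}|\ge q$.
\end{proof}

When $\tau$ is much larger than $d$, this construction loses a factor of two. We recover it by letting most of the happy vertices oscillate until they are needed.

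\begin{proposition}\label{p:chain}
$\hmin^\tau(n,d)\le\nu+18\mu$.
\end{proposition}

\begin{proof}
If $\nu\le16\mu$, this follows from Proposition~\ref{p:layers}, as $\mu\ge2$. So assume $\nu>16\mu$. Then $q>32\mu$ and $\tau>32$.

A \emph{chain of length $L$} consists of \emph{cells} $\{u_i,v_i\}\cup O_i$ for $1\le i\le L$, and an \emph{anchor}
\[R=\{u_{1-m},\dots,u_0\}\cup O_0\cup\{v_{L+1},\dots,v_{L+m}\},\]
where every $O_i$ has $m-1$ vertices. Thus a cell has $b$ vertices and $|R|=3m-1$. The edges are as follows.
\begin{itemize}
\item $R$ carries an $m$-regular simple graph, which exists by Lemma~\ref{l:bal}.
\item $u_i$ is joined to $v_j$ whenever $0\le j-i\le m$ and at least one of the two lies in a cell.
\item For $1\le i\le L$, the set $O_i$ is completely joined to $O_{i-1}\cup\{u_i,v_i\}$.
\end{itemize}
Every cell vertex has degree at most $2m$. Every anchor vertex has at most $m$ neighbors in cells, so its degree is also at most $2m$. Let the happy vertices be $R\cup\{u_1,\dots,u_L\}$.

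Clearly $R\subseteq H_t$ for all $t$. In a cell, $u_i$ has $b$ neighbors among the $v_j$, and $v_i$ has $b$ neighbors among the $u_j$. By induction, all $u_i$ lie in $H_t$ for even $t$, and all $v_i$ lie in $H_t$ for odd $t$.

Call a vertex \emph{settled at time $t$} if it lies in $H_{t'}$ for all $t'\ge t$. Because of its loop, a vertex of $H_t$ with $m$ other neighbors settled at time $t$ is itself settled at time $t$. We claim that cell $i$ is settled at time $4i$. Suppose that the earlier cells are settled at time $t=4(i-1)$.
\begin{itemize}
\item The vertex $v_i$ lies in $H_{t+1}$ and has the settled neighbors $u_{i-m},\dots,u_{i-1}$. So it is settled at time $t+1$.
\item The $b$ vertices of $O_{i-1}\cup\{u_i,v_i\}$ lie in $H_{t+2}$, so $O_i\subseteq H_{t+3}$. The $m$ vertices of $O_{i-1}\cup\{v_i\}$ are settled, so $O_i$ is settled at time $t+3$.
\item The vertex $u_i$ lies in $H_{t+4}$ and has the $m$ settled neighbors $O_i\cup\{v_i\}$. So it is settled at time $t+4$.
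\end{itemize}
This proves the claim.

Let $F$ be a disjoint union of as few chains as possible, each of length at most $\lambda=\floor{(\tau-1)/4}$, with $\ceil\nu$ cells in total. Since $\lambda\ge\tau/5$, there are $\ceil{\nu/\lambda}\le5\nu/\tau+1$ chains. Their anchors contain at most
\[(5\nu/\tau+1)(3b-4)\le15q/\tau+3b-4\le18\mu-4\]
vertices. So $h\le\nu+18\mu$, and $F$ has at most $q+19\mu$ vertices. Since $n-d\ge2q-3\mu>q+19\mu$, Lemma~\ref{l:embed} applies. The cells contain at least $q$ vertices, and all of them lie in $H_{\tau-1}$.
\end{proof}

\subsection{The smallest winning coalition}

If $h<b$, then $H_t$ is empty for $t\ge1$. Combining this with Propositions~\ref{p:growth}, \ref{p:layers} and~\ref{p:chain} gives the following theorem.

\begin{theorem}\label{t:tiers}
For $d=2b-1\ge3$, $n\ge d$ and $\tau\ge2$,
\[
\max\left\{b,\ \frac{\nu}{1-(1-1/b)^\tau}\right\}\le\hmin^\tau(n,d)\le\min\bigl\{\ceil\mu+\ceil{2\nu},\ \nu+18\mu\bigr\}.
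\]
In particular, $\max\{\mu,\nu\}\le\hmin^\tau(n,d)\le\max\{\mu,\nu\}+18\min\{\mu,\nu\}$.
\end{theorem}

For $\tau=2$ and odd $n$, the lower bound is that of~\cite{CP}. In general, the theorem shows that
\[
\hmin^\tau(n,d)\sim\max\left\{\frac{d+1}2,\ \frac n{2\tau},\ \frac n{d+1}\right\}
\]
whenever $\mu/\nu$ tends to $0$ or to $\infty$.

\begin{corollary}\label{c:tiers}
Let $d$ range over the odd integers in $[3,n]$. If $q>\tau\ge2$, then
\[\ceil{q/\tau}\le\min_d\hmin^\tau(n,d)\le\ceil{q/\tau}+2\tau .\]
If $n\ge3$, then $\sqrt q\le\min_{d,\tau}\hmin^\tau(n,d)\le3\ceil{\sqrt q}$.
\end{corollary}

\begin{proof}
The lower bounds follow from $\mu\ge q/\tau$ and $\mu\nu\ge q$. For the upper bounds, apply Proposition~\ref{p:layers} with $b=\ceil{q/\tau}$ and with $b=\tau=\ceil{\sqrt q}$, respectively.
\end{proof}

\section{Alternative formulation: subdomination}\label{s:dom}

The \emph{$k$-subdomination number} $\gamma_{ks}(G)$ of a simple graph $G$ is the least total weight of a function $V\to\{1,-1\}$ whose sum is positive on at least $k$ closed neighborhoods~\cite{CM}. A function taking the value $1$ on $h$ vertices has weight $2h-n$. Adding loops therefore gives the following.

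\begin{corollary}
The minimum of $\gamma_{ks}(G)$ over all $(d-1)$-regular simple graphs of order $n$ is $2\hmin(n,d,\floor{d/2}+1,k)-n$. It is determined by Theorem~\ref{t:main} in all cases, and in closed form by Theorem~\ref{t:odd} for odd $d\ge3$.
\end{corollary}

The criterion also covers voters who ignore their own opinions. Let $G$ be a $d$-regular simple graph. Its complement, with all loops added, is $(n-d)$-regular. A vertex has at least $b$ happy neighbors in $G$ if and only if it has at least $n-d-h+b$ sad neighbors in the complement. So, for each $h$, Theorem~\ref{t:main} with the roles of $H$ and $S$ exchanged decides whether an approving configuration without loops exists. If the new quota lies outside $[1,n-d]$, the answer is trivial.

\section{Discussion}\label{s:disc}

\subsection{Connections to related work}

\paragraph{Domination.}
The counting bound $hd\ge kb$ for local majority is known from the work on subdomination in regular graphs~\cite{HUH}. As explained in~\cite{CP}, its sharpness had been shown only for particular parameter values, and~\cite{CP} settled $k=(n+1)/2$ for all odd $n$ and $d$. Lemtuzhnikova et al.~\cite{Lem} subsequently bounded the $k$-subdomination number of graphs with bounded maximum degree and studied cases of equality. Our results give the exact minimum over regular graphs for every order, degree and $k$.

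\paragraph{Majority illusion.}
Venema-Los, Christoff and Grossi~\cite{VCG} characterized the orders and degrees of simple regular graphs on which most vertices can see the global minority as a local majority. The complementation in Section~\ref{s:dom} gives an exact criterion for each prescribed size of the minority and each number of misled vertices.

\paragraph{Dynamic monopolies.}
Without regularity, a coalition of bounded size can take over an arbitrarily large graph under repeated majority~\cite{Berger}. Lower bounds of order $\sqrt n$ hold for monotone processes~\cite{Peleg} and for high thresholds~\cite{Zeh}. Potential functions are the standard tool for such bounds. Fazli et al.~\cite{Fazli} proved a lower bound of order $n/\Delta$ for coalitions that eventually convert a whole graph of maximum degree $\Delta$, and our term $\nu$ is its counterpart. Trade-offs between size and time have been studied for monotone processes on particular topologies~\cite{Floc} and, by the cavity method, on random regular graphs~\cite{Jank}. Theorem~\ref{t:tiers} concerns the extremum over all regular graphs of a given order and odd degree, and does not assume monotonicity.

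\subsection{Technical summary}

For two tiers, the only obstructions are the counting bounds on the cut between happy and sad vertices, its parity, and the limited number of edges between $Y$ and $Z$. For local majority and odd degree, they raise the bound $h_0$ by at most one. For more tiers, the symmetry of the connections limits the growth of a coalition to at most $h$ new members per local vote.

\subsection{Concluding remarks}

Two questions remain open here. The first is the leading constant of $\hmin^\tau(n,d)$ when $\mu$ and $\nu$ are comparable, which includes the case of fixed $d$ and fixed $\tau\ge3$. The second is the effect of requiring connectivity, which neither our constructions nor the low-degree construction of~\cite{CP} guarantee.

\end{document}
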